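\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bR}{\mathbb R}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\Adj}{\mathrm{Adj}_2^c}
\newcommand{\ii}{\mathrm i}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Sharp Noise Conditions for the Privacy of Statistical Input in Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much Gaussian output noise a linear time-invariant system needs in order to conceal the distribution of a Gaussian input. For input distributions that are adjacent in the $2$-Wasserstein distance, Liu, Kawano and Cao gave a sufficient condition for $(0,\delta)$ differential privacy in terms of the output covariance. We obtain the best possible constant in their condition for every $\delta$. The required variance drops by a factor of more than $\pi/2$, and by more than $\pi$ when the added noise supplies at least half of it. We then give a necessary and sufficient condition for $(\varepsilon,\delta)$ differential privacy over all adjacent Gaussian inputs, for every $\varepsilon\ge0$. Both results rest on a reduction of the worst case to one dimension, which also yields a sharp Pinsker-type inequality for Gaussian distributions. A building automation example illustrates the savings.
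\end{abstract}

\section{Introduction}
Sensors in buildings, power grids and production plants routinely send their readings to outside services. What these readings give away is often a statistical property of the signal that drives the plant. The number of people in a room, for instance, sets both the mean and the variance of the carbon dioxide ($\mathrm{CO}_2$) released there. Adding noise to the readings hides such a property, but the same noise degrades monitoring and control. A designer therefore needs to know the least noise that meets a privacy specification, and how much of that noise the randomness of the input already provides.

\subsection{Literature Review}
Differential privacy of deterministic inputs of linear systems was developed in \cite{LP,KC}, and the exact calibration of Gaussian noise for deterministic data is due to Balle and Wang \cite{BW}. In \cite{SIK} the input has a Gaussian prior, but the secret is still its realization.

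The closest work is that of Liu, Kawano and Cao \cite{LKC}, where the secret is the input distribution itself. In the notation of Section~\ref{sec:pre}, their main theorem \cite[Theorem 3.3]{LKC} gives $(0,\delta)$ differential privacy for a pair of Gaussian inputs at $2$-Wasserstein distance at most $c$ whenever
\begin{equation}\label{eq:LKC}
\min\big(\lambda_{\min}(\Sigma_{Y_{v,t}}),\lambda_{\min}(\Sigma_{Y'_{v,t}})\big)\ \ge\ \frac{c^2\lambda_{\max}(\mathcal O_t)}{2\delta^2}.
\end{equation}
The left-hand side counts both the added noise and the randomness of the input. If only the added noise is counted, the sharp bound for $\varepsilon=0$ follows from the coupling argument of Kumar et al.\ \cite[Theorem 1]{KLGF}. That argument gives no credit for the randomness of the input, and it uses a concavity property that fails for $\varepsilon>0$. In the Pufferfish framework, sufficient conditions in R\'enyi divergence have been derived from Wasserstein distances \cite{PBTB,DYZ} and for given Gaussian priors \cite{Yang}.

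Condition \eqref{eq:LKC} comes from Pinsker's inequality, whose distribution-free refinements \cite{RW} have the same leading constant. For Gaussian distributions, the total variation is known in closed form up to constant factors \cite{DMR}. Its relation to the symmetrized Kullback--Leibler (KL) divergence was explored by simulation by Marill and Green \cite{MG}. The suggestion that equal covariances are extremal goes back to that work, but we know of no earlier proof. Extremal problems for centered Gaussian quadratic forms were solved by Sz\'ekely and Bakirov \cite{SB}. We borrow from them the idea of expressing variations of the coefficients through additional exponential variables and then using the shape of the resulting density.

\subsection{Contribution}
We first establish three lemmas. The first shows that, among Gaussian pairs with a given symmetrized KL divergence, a scalar pair is the least private, and that for $\varepsilon=0$ it is a pure mean shift. The second bounds this divergence by the Wasserstein distance of the inputs. The third solves the corresponding extremal problem for a random Gaussian shift.

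Two theorems follow. Theorem~\ref{thm:main} replaces \eqref{eq:LKC} by a weaker matrix inequality whose constant is optimal for every $\delta$, and it extends the guarantee to all $\varepsilon\ge0$. Theorem~\ref{thm:exact} computes the exact privacy level over all adjacent Gaussian inputs. It shows that for fixed $\varepsilon>0$ the noise amplitude must grow like $\log(1/\delta)$, whereas $\sqrt{\log(1/\delta)}$ suffices for deterministic inputs.

\subsection{Organization}
Section~\ref{sec:pre} states the problem, and Section~\ref{sec:dp} contains the results. Section~\ref{sec:sim} evaluates them on an example, and Section~\ref{sec:con} concludes. The longer proofs are collected in the Appendix.

\subsection{Notation}
The symbols $\succeq$ and $\succ$ refer to the semidefinite order. We write $|\cdot|_2$ for the Euclidean norm and its induced norm, and $|\cdot|_F$ for the Frobenius norm. The Gaussian distribution is $\cN(\cdot,\cdot)$. The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. The quantity $\cW_2^2(P,Q)$ is the minimum of $\bE|X-X'|_2^2$ over all couplings of $X\sim P$ and $X'\sim Q$. For Gaussian $P,Q$ it is attained by a jointly Gaussian coupling, because the cost depends only on the first two moments. For $\varepsilon\ge0$, let
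\[
H_\varepsilon(P\|Q)=\sup_{\mathcal S}\big(P(\mathcal S)-e^\varepsilon Q(\mathcal S)\big),\qquad
J(P,Q)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P).
\]
Thus $H_0$ is the total variation. Applying the same map to both distributions cannot increase $H_\varepsilon$. By \cite[Theorem 8]{BW},
\begin{equation}\label{eq:BW}
H_\varepsilon\big(\cN(y,\Sigma)\,\|\,\cN(y',\Sigma)\big)=f_\varepsilon\big(|\Sigma^{-1/2}(y-y')|_2^2\big),
\end{equation}
where $f_\varepsilon(0)=0$ and $f_\varepsilon(r)=\Phi(\frac{\sqrt r}2-\frac{\varepsilon}{\sqrt r})-e^\varepsilon\Phi(-\frac{\sqrt r}2-\frac{\varepsilon}{\sqrt r})$ for $r>0$. Differentiation gives
\begin{equation}\label{eq:fder}
f_\varepsilon'(r)=\frac{e^{\varepsilon/2}}{2\sqrt{2\pi r}}\exp\Big(-\frac{\varepsilon^2}{2r}-\frac r8\Big),\qquad
f_\varepsilon''(r)=\frac{4\varepsilon^2-4r-r^2}{8r^2}\,f_\varepsilon'(r).
\end{equation}
Hence $f_\varepsilon''>0$ on $(0,r_0)$ and $f_\varepsilon''<0$ on $(r_0,\infty)$, where $r_0=2\sqrt{1+\varepsilon^2}-2$.

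\section{Problem Formulation}\label{sec:pre}
This section recalls the setting of \cite{LKC}, beginning with the application that motivates it.

\subsection{A Motivating Example}
In the model of \cite{LKC}, which builds on \cite{NSSJ}, the $\mathrm{CO}_2$ level of a room obeys $x(t+1)=ax(t)+bu(t)$, and a sensor reports $x(t)+v(t)$. With $k$ occupants, the inputs $u(t)$ are independent with distribution $\cN(\bar m+km_u,k\Sigma_u)$. The noise $v(t)$ should prevent a reader of the reports from telling $k$ occupants from $k+1$. Since $k$ also changes the variance, formula \eqref{eq:BW} does not say how large this noise must be.

\subsection{System Description}
Consider the system
\[
x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),
\]
with $x(t)\in\bR^n$, $u(t)\in\bR^m$, $y(t)\in\bR^q$ and $x(0)=x_0$. Let $U_t$ stack the inputs at times $0,\dots,t$. For $0\le j,l\le t$, let the $j$th block row of $O_t$ be $CA^j$, and let the $(j,l)$ block of $N_t$ be $CA^{j-l-1}B$ for $j>l$, $D$ for $j=l$, and $0$ for $j<l$. The \emph{Gaussian mechanism} publishes the noisy output sequence
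\begin{equation}\label{eq:mech}
Y_{v,t}=O_tx_0+N_tU_t+V_t=F_tX+V_t,\qquad F_t=\begin{bmatrix}O_t&N_t\end{bmatrix},\quad X=[x_0;U_t].
\end{equation}
Here $V_t\sim\cN(0,\Sigma_{V_t})$ is independent of $X$, and $\Sigma_{V_t}\succ0$. The output covariance is $\Sigma_{Y_{v,t}}=F_t\Sigma_XF_t^\top+\Sigma_{V_t}$, and $\mathcal O_t=F_t^\top F_t$. A prime marks the quantities belonging to a second input $X'$.

\subsection{Definition of Differential Privacy}
\begin{definition}
For $c>0$, the set $\Adj$ consists of all pairs $(\bP_X,\bP_{X'})$ of Gaussian input distributions with $\cW_2(\bP_X,\bP_{X'})\le c$. For $\Gamma\succ0$, the subset $\Adj(\Gamma)$ consists of the pairs with $\Sigma_{Y_{v,t}}\succeq\Gamma$ and $\Sigma_{Y'_{v,t}}\succeq\Gamma$.
\end{definition}

\begin{remark}
In \cite{LKC}, $x_0$ and $U_t$ are independent. We do not require this, so our sufficient conditions cover that setting. Necessity under independence is treated in Corollary~\ref{cor:public} and Remark~\ref{rem:scope}. We also allow singular input covariances. This does not change the worst case: adding the same independent $\cN(0,\tau I)$ vector to both inputs preserves adjacency, and the outputs converge in total variation as $\tau\to0$.
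\end{remark}

\begin{definition}
The mechanism \eqref{eq:mech} is \emph{$(\varepsilon,\delta)$ differentially private} for a set of pairs if $H_\varepsilon(\bP_{Y_{v,t}}\|\bP_{Y'_{v,t}})\le\delta$ for every pair in the set.
\end{definition}

\begin{problem}
We address two questions.
\begin{itemize}
\item What is the best constant in \eqref{eq:LKC}?
\item Exactly which covariances $\Sigma_{V_t}$ give $(\varepsilon,\delta)$ differential privacy for $\Adj$?
\end{itemize}
\end{problem}

\section{Differential Privacy with Output Noise}\label{sec:dp}
The answers involve two functions of $\mu>0$ that depend neither on the system nor on the dimension:
\begin{align}
\Theta_\varepsilon(\mu)&=\max\Big\{H_\varepsilon\big(\cN(\beta,\rho)\,\|\,\cN(0,1)\big):\ \beta\ge0,\ \rho>0,\ (\rho-1)^2+\beta^2(\rho+1)=2\rho\mu^2\Big\},\label{eq:Theta}\\
\Psi_\varepsilon(\mu)&=\max_{0\le a\le1}\ \bE f_\varepsilon\Big(\mu^2\big(\sqrt{1-a}+\sqrt a\,Z\big)^2\Big).\label{eq:Psi}
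\end{align}
Each is a maximum over one parameter in a compact interval. The function $\Psi_\varepsilon$ is continuous and strictly increasing from $0$ to $1$, so we may define $\mu_{\varepsilon,\delta}=\Psi_\varepsilon^{-1}(\delta)$ for $\delta\in(0,1)$. Since $f_0$ is concave, $\Psi_0(\mu)=2\Phi(\mu/2)-1$, and
\begin{equation}\label{eq:mu0}
\mu_{0,\delta}=2\Phi^{-1}\Big(\frac{1+\delta}2\Big)>\sqrt{2\pi}\,\delta .
\end{equation}

Three lemmas prepare the theorems. The first takes the place of Pinsker's inequality.

\begin{lemma}\label{lem:pinsker}
Let $P,Q$ be nondegenerate Gaussian distributions on $\bR^d$ with $J(P,Q)\le\mu^2$. Then $H_\varepsilon(P\|Q)\le\Theta_\varepsilon(\mu)$ for every $\varepsilon\ge0$. Moreover, $\Theta_0(\mu)=2\Phi(\mu/2)-1$. In particular,
\[
H_0(P\|Q)\le2\Phi\big(\tfrac12\sqrt{J(P,Q)}\big)-1,
\]
and equality holds when the covariances are equal.
\end{lemma}
\begin{proof}
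See Appendices~\ref{app:red} and~\ref{app:pinsker}.
\end{proof}

The second lemma carries the adjacency of the inputs over to the outputs. Its constant depends on the share $\theta$ of the output covariance that the added noise supplies.

\begin{lemma}\label{lem:J}
Let $\Gamma\succ0$ and $\theta\in[0,1]$ satisfy $\Sigma_{V_t}\succeq\theta\Gamma$, and put $\kappa_\theta=\max(1,2-2\theta)$. Then every pair in $\Adj(\Gamma)$ satisfies
\[
J(\bP_{Y_{v,t}},\bP_{Y'_{v,t}})\le\kappa_\theta\,c^2\,|\Gamma^{-1/2}F_t|_2^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:J}.
\end{proof}

For $\theta=0$ and $\Gamma=\lambda I$, this is the estimate used in \cite{LKC}. The third lemma bounds the average of \eqref{eq:BW} when the shift is itself Gaussian.

\begin{lemma}\label{lem:shift}
Every Gaussian vector $\xi$ with $\bE|\xi|_2^2\le\mu^2$ satisfies $\bE f_\varepsilon(|\xi|_2^2)\le\Psi_\varepsilon(\mu)$. Furthermore,
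\begin{equation}\label{eq:closed}
\Psi_\varepsilon(\mu)\le\frac1{2\gamma}\exp\Big(\frac{1+\varepsilon}2-\gamma\varepsilon\Big),\qquad\gamma=\sqrt{\tfrac14+\mu^{-2}},
\end{equation}
and $\mu_{\varepsilon,\delta}\sim\varepsilon/\log(1/\delta)$ as $\delta\to0$ for each fixed $\varepsilon>0$.
\end{lemma}
\begin{proof}
See Appendices~\ref{app:red} and~\ref{app:shift}.
\end{proof}

The first two lemmas lead to the sharp form of \eqref{eq:LKC}.

\begin{theorem}\label{thm:main}
Let $t\ge0$, $c>0$ and $\delta\in(0,1)$. Let $\Gamma\succ0$ and $\theta\in[0,1]$ satisfy $\Sigma_{V_t}\succeq\theta\Gamma$.
\begin{enumerate}
\item For every $\varepsilon\ge0$, the mechanism \eqref{eq:mech} is $(\varepsilon,\Theta_\varepsilon(\mu))$ differentially private for $\Adj(\Gamma)$ whenever $\mu^2\ge\kappa_\theta c^2|\Gamma^{-1/2}F_t|_2^2$.
\item It is $(0,\delta)$ differentially private for $\Adj(\Gamma)$ if
\begin{equation}\label{eq:main}
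\Gamma\ \succeq\ \frac{\kappa_\theta\,c^2}{\mu_{0,\delta}^2}\,F_tF_t^\top .
\end{equation}
\item For every $\theta$, $c$ and $\delta$, statement 2) becomes false if the coefficient in \eqref{eq:main} is decreased. This is so even for $\Gamma=\lambda I$ and i.i.d.\ inputs independent of $x_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

To compare with \eqref{eq:LKC}, let $\lambda$ denote its left-hand side, and take $\Gamma=\lambda I$ and $\theta=\lambda_{\min}(\Sigma_{V_t})/\lambda$. Then \eqref{eq:main} reads
\[
\lambda\ \ge\ \frac{\kappa_\theta\,c^2\lambda_{\max}(\mathcal O_t)}{4\big(\Phi^{-1}(\frac{1+\delta}2)\big)^2}.
\]
By \eqref{eq:mu0}, this threshold is less than $\kappa_\theta/\pi$ times the one in \eqref{eq:LKC}, and $1\le\kappa_\theta\le2$. The matrix form gives a further saving, since it asks for variance only in the directions that the input can reach.

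When the added noise dominates a known lower bound on the randomness of the input, the condition is exact for every system.

\begin{corollary}\label{cor:floor}
Let $\underline\Sigma\succeq0$ and $\Sigma_{V_t}\succeq F_t\underline\Sigma F_t^\top$. The mechanism \eqref{eq:mech} is $(0,\delta)$ differentially private for the pairs in $\Adj$ with $\Sigma_X,\Sigma_{X'}\succeq\underline\Sigma$ if and only if
\[
\Sigma_{V_t}+F_t\underline\Sigma F_t^\top\succeq c^2\mu_{0,\delta}^{-2}F_tF_t^\top .
\]
\end{corollary}
\begin{proof}
Let $\Gamma$ be the left-hand side. Sufficiency is Theorem~\ref{thm:main} with $\theta=1/2$. For necessity, take $\Sigma_X=\Sigma_{X'}=\underline\Sigma$, separate the means by $c$ along a leading right singular vector of $\Gamma^{-1/2}F_t$, and apply \eqref{eq:BW}.
\end{proof}

If nothing is known about the input covariances, the privacy level can be computed exactly for every $\varepsilon$.

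\begin{theorem}\label{thm:exact}
Let $t\ge0$, $c>0$, $\varepsilon\ge0$ and $\operatorname{rank}F_t\ge2$. Then
\begin{equation}\label{eq:profile}
\sup_{\Adj}H_\varepsilon(\bP_{Y_{v,t}}\|\bP_{Y'_{v,t}})=\Psi_\varepsilon\big(c\,|\Sigma_{V_t}^{-1/2}F_t|_2\big).
\end{equation}
Consequently, for $\delta\in(0,1)$ the mechanism \eqref{eq:mech} is $(\varepsilon,\delta)$ differentially private for $\Adj$ if and only if
\begin{equation}\label{eq:iff}
\Sigma_{V_t}\ \succeq\ \frac{c^2}{\mu_{\varepsilon,\delta}^2}\,F_tF_t^\top .
\end{equation}
Sufficiency holds without the rank assumption.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

The case $\varepsilon=0$ of this theorem already follows from \cite{KLGF} and \eqref{eq:BW}, so the new content is the case $\varepsilon>0$. There, a distribution can be harder to hide than a deterministic input. By Lemma~\ref{lem:shift}, white noise needs a standard deviation asymptotic to $c|F_t|_2\log(1/\delta)/\varepsilon$ as $\delta\to0$. For deterministic inputs, \eqref{eq:BW} gives $c|F_t|_2\sqrt{2\log(1/\delta)}/\varepsilon$.

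A public initial distribution reduces the noise further. The next result is the exact counterpart of \cite[Theorem 3.5]{LKC}.

\begin{corollary}\label{cor:public}
Let $\operatorname{rank}N_t\ge2$. Consider the pairs in $\Adj$ in which $x_0$ is independent of $U_t$ and has a fixed public distribution with covariance $\Sigma_{x_0}$. The mechanism \eqref{eq:mech} is $(\varepsilon,\delta)$ differentially private for these pairs if and only if
\[
\Sigma_{V_t}+O_t\Sigma_{x_0}O_t^\top\succeq c^2\mu_{\varepsilon,\delta}^{-2}N_tN_t^\top .
\]
\end{corollary}
\begin{proof}
For these pairs, adjacency means $\cW_2(\bP_{U_t},\bP_{U_t'})\le c$. The proof of Theorem~\ref{thm:exact} works for any matrix in place of $F_t$. Apply it to $N_t$, with $V_t+O_t(x_0-\bE x_0)$ as the noise.
\end{proof}

Statements 1) and 2) of Theorem~\ref{thm:main} admit the same substitution.

\begin{remark}\label{rem:scope}
The optimality statements have two limits. First, for $\varepsilon>0$ the function $\Theta_\varepsilon$ is the best bound in terms of $J$, but we do not claim that it is attained in $\Adj(\Gamma)$. Second, suppose that the distributions of $x_0$ and $U_t$ are both private and that the two are required to be independent. Then \eqref{eq:iff} is still sufficient, and for $\varepsilon=0$ it is still necessary, because deterministic inputs attain \eqref{eq:profile}. For $\varepsilon>0$ we obtain necessity only up to a factor $2$, provided that $O_t$ and $N_t$ have rank at least two. Indeed, fixing either $x_0$ or $U_t$ shows that \eqref{eq:iff} is necessary with $N_t$ or $O_t$ in place of $F_t$, and the two inequalities can be averaged.
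\end{remark}

\section{Numerical Experiments}\label{sec:sim}
We evaluate the conditions on the room model with the data of \cite{LKC}: $a=0.9$, $b=1$, $t=2$, $c=2.02$, a public distribution $x_0\sim\cN(90,10)$, and $\Sigma_{V_t}=\sigma^2I$. Here $|N_t|_2^2\approx2.392$. The condition of \cite[Theorem 3.5]{LKC} becomes $\sigma\ge c|N_t|_2/(\sqrt2\delta)$. By Corollary~\ref{cor:public}, the least admissible $\sigma^2$ is the largest eigenvalue of $c^2\mu_{\varepsilon,\delta}^{-2}N_tN_t^\top-10\,O_tO_t^\top$. The resulting values of $\sigma$ are as follows.\footnote{The first column of values is evaluated from the stated formula. The experiment in \cite{LKC} reports $13.92$ and $6.96$ for the first two rows, which also exceed the optimal values.}
\begin{center}
\begin{tabular}{c|cc}
$(\varepsilon,\delta)$&\cite[Theorem 3.5]{LKC}&Corollary~\ref{cor:public}\\\hline
$(0,\,0.1)$&$22.09$&$11.91$\\
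$(0,\,0.2)$&$11.05$&$5.32$\\
$(1,\,10^{-5})$&$2.2\times10^5$&at most $29.9$, by \eqref{eq:closed}
\end{tabular}
\end{center}
Calibrating the last row as if the input were deterministic would be unsafe. It would allow $\mu=0.268$, whereas $\Psi_1(\mu)\ge\bP(|Z|\ge2.2)f_1(2.2^2\mu^2)>4\times10^{-4}$.

Theorem~\ref{thm:main} helps when the input is known to fluctuate. Suppose that environmental variation ensures $\Sigma_{U_t}\succeq50I$. Use $N_t$ in place of $F_t$, with $\Gamma=\sigma^2I+50N_tN_t^\top$ and $\theta=\sigma^2/|\Gamma|_2$. Then \eqref{eq:main} gives $(0,0.1)$ differential privacy with $\sigma=8.53$. Condition \eqref{eq:LKC} still requires $\sigma>21.8$, because the first output has variance $\sigma^2+10$.

\section{Conclusion}\label{sec:con}
We found the optimal constant in the output covariance condition for $(0,\delta)$ differential privacy of Gaussian statistical inputs. We also characterized the noise covariances that give $(\varepsilon,\delta)$ differential privacy for all adjacent Gaussian inputs. The exact privacy level for $\varepsilon>0$ under a lower bound on the input covariance remains open.

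\appendices

\section{Reduction to One Dimension}\label{app:red}
Lemmas~\ref{lem:pinsker} and~\ref{lem:shift} are two cases of one variational problem, which we set up and solve here. We use two known facts. A noncentral $\chi^2$ density with at least two degrees of freedom is log-concave \cite{FR,Yu}, and a convolution of log-concave densities is log-concave \cite{Pre}.

Fix $\varepsilon\ge0$. For $s\in\bR$, write $\alpha=\frac12+\ii s$ and $z=\alpha(\alpha-1)=-(s^2+\frac14)$. For a bounded function $M(s)$, put
\[
\cH[M]=1+\frac1{2\pi}\int_\bR e^{(1-\alpha)\varepsilon}M(s)\,\frac{\mathrm ds}z .
\]
Let $P,Q$ be nondegenerate Gaussian distributions, and let $\ell=\log(\mathrm dP/\mathrm dQ)$. Then $H_\varepsilon(P\|Q)=1-\bE_Q\min(e^\ell,e^\varepsilon)$, and
\[
\min(e^\ell,e^\varepsilon)=e^{(\ell+\varepsilon)/2}e^{-|\ell-\varepsilon|/2}=\frac1{2\pi}\int_\bR\frac{e^{\alpha\ell+(1-\alpha)\varepsilon}}{s^2+1/4}\,\mathrm ds .
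\]
Fubini's theorem gives the first identity below, and the choice $P=\cN(\sqrt r,1)$, $Q=\cN(0,1)$ gives the second:
\begin{equation}\label{eq:fourier}
H_\varepsilon(P\|Q)=\cH[\bE_Qe^{\alpha\ell}],\qquad f_\varepsilon(r)=\cH[e^{zr/2}].
\end{equation}

We treat the following two cases together:
\begin{align*}
\text{Case A:}\quad&\mathcal I=(-1,1),&\zeta&=2\ii s,&\Omega(b)&=\frac{2b^2}{1-b^2},&h(b)&=1-b^2;\\
\text{Case B:}\quad&\mathcal I=[0,\infty),&\zeta&=z,&\Omega(b)&=b,&h(b)&=1.
\end{align*}
In both cases $|1-b\zeta|\ge1$ for $b\in\mathcal I$, and $\omega(b):=\Omega'(b)$ has the sign of $b$ when $b\neq0$. A \emph{configuration} of size $d$ is a list $p=(a_j,w_j)_{j=1}^d$ with $a_j\in\mathcal I$ and $w_j\ge0$. Define
\[
\langle p,g\rangle=\sum_{j=1}^d\Big(\int_0^{a_j}g(b)\omega(b)\,\mathrm db+w_jg(a_j)\Big),\qquad
M_p(s)=\exp\Big(\frac z2\Big\langle p,\ b\mapsto\frac{h(b)}{1-b\zeta}\Big\rangle\Big).
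\]
The \emph{mass} of $p$ is $\langle p,1\rangle=\sum_j(\Omega(a_j)+w_j)$.

\emph{Meaning of Case A.} After an affine change of variables, any Gaussian pair has the form $P=\bigotimes_j\cN(\beta_j,\rho_j)$, $Q=\cN(0,I)$, with $\beta_j\ge0$. Such pairs correspond bijectively to configurations through
\[
a_j=\frac{\rho_j-1}{\rho_j+1},\qquad w_j=\frac{\beta_j^2(\rho_j+1)}{2\rho_j}.
\]
Since $\Omega(a_j)=(\rho_j-1)^2/(2\rho_j)$, the mass is $J(P,Q)$. For a single coordinate, a Gaussian integral gives
\[
\bE_Qe^{\alpha\ell}=\frac{\rho^{(1-\alpha)/2}}{\sqrt{(1-\alpha)\rho+\alpha}}\exp\Big(\frac{z\beta^2}{2((1-\alpha)\rho+\alpha)}\Big),
\qquad(1-\alpha)\rho+\alpha=\frac{1-a\zeta}{1-a}.
\]
The exponent equals $\frac z2wh(a)/(1-a\zeta)$. The prefactor is $1$ at $a=0$. As $\zeta^2-1=4z$, its logarithmic derivative in $a$ is
\[
\frac{1-\zeta}{2(1-a^2)}-\frac1{2(1-a)}+\frac{\zeta}{2(1-a\zeta)}=\frac z2\,\frac{\omega(a)h(a)}{1-a\zeta}.
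\]
Multiplying over the coordinates yields $\bE_Qe^{\alpha\ell}=M_p$. Thus $H_\varepsilon(P\|Q)=\cH[M_p]$.

\emph{Meaning of Case B.} After an orthogonal transformation, a Gaussian vector $\xi$ has independent coordinates $\cN(\sqrt{w_j},a_j)$. The mass is $\bE|\xi|_2^2$, and
\[
\bE e^{z|\xi|_2^2/2}=\prod_j(1-a_jz)^{-1/2}\exp\Big(\frac{zw_j}{2(1-a_jz)}\Big)=M_p .
\]
By \eqref{eq:fourier}, $\bE f_\varepsilon(|\xi|_2^2)=\cH[M_p]$.

These representations also show that $|M_p|\le1$ in both cases.

\begin{lemma}\label{lem:red}
In both cases, the maximum of $\cH[M_p]$ over configurations of any size and of mass $\mu^2>0$ is attained at a configuration of size one.
\end{lemma}

\begin{proof}
For $\eta>0$, let $\cH_\eta(p)=\cH[e^{\eta z/2}M_p]$. Since $|M_p|\le1$ and $1/z$ is integrable, $\cH_\eta(p)\to\cH[M_p]$ uniformly in $p$ as $\eta\to0$. The configurations of size $d$ and mass $\mu^2$ form a compact set, on which both objectives are continuous. It therefore suffices to fix $\eta$ and $d$, take a maximizer $p$ of $\cH_\eta$ on this set, and show that a configuration of size one has the same $M_p$.

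Call $j$ \emph{active} if $(a_j,w_j)\ne(0,0)$. If only one index is active, we are done. If all $a_j$ vanish, we merge the $w_j$ and are done as well. Two situations remain:
\begin{itemize}
\item[(I)] the active $a_j$ take $k\ge2$ distinct values $b_1,\dots,b_k$;
\item[(II)] at least two indices are active, and all active $a_j$ equal the same $a\ne0$. Here we set $k=2$ and $b_1=b_2=a$.
\end{itemize}
We show that each leads to a contradiction.

\emph{Step 1: Linearization.} For a function $R$ of $\zeta$, put
\[
\Lambda[R]=\frac1{4\pi}\int_\bR e^{(1-\alpha)\varepsilon+\eta z/2}M_p(s)R(\zeta)\,\mathrm ds,\qquad
\varphi(b)=h(b)\,\Lambda\Big[\frac1{1-b\zeta}\Big].
\]
The function $\varphi$ is real by conjugate symmetry. It is smooth on $\mathcal I$, because $e^{\eta z/2}$ has Gaussian decay in $s$. Let $\mathcal I_0$ be the convex hull of $0$ and the $a_j$. Suppose that a configuration $p'$, with all $a_j'\in\mathcal I_0$, satisfies $|\langle p',g\rangle-\langle p,g\rangle|\le\varrho\|g\|_{C^1(\mathcal I_0)}$ for all $g$. The difference $\Delta$ of the exponents of $M_{p'}$ and $M_p$ is then bounded by $\varrho$ times a fixed polynomial in $|s|$. For $0\le v\le1$ we have $|M_pe^{v\Delta}|=|M_p|^{1-v}|M_{p'}|^v\le1$, so Taylor's formula gives $|M_{p'}-M_p-M_p\Delta|\le|\Delta|^2/2$. Hence
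\begin{equation}\label{eq:lin}
\cH_\eta(p')-\cH_\eta(p)=\langle p',\varphi\rangle-\langle p,\varphi\rangle+O(\varrho^2).
\end{equation}

\emph{Step 2: Optimality conditions.} We apply \eqref{eq:lin} to three mass-preserving perturbations with a small parameter $\tau>0$. None of them can increase $\cH_\eta$.

First, let $j\ne l$ be active. Remove mass $\tau$ from index $j$, by lowering $w_j$ if $w_j>0$ and by moving $a_j$ toward $0$ otherwise. Add this mass to $w_l$. Then $\varrho=O(\tau)$, and the objective changes by $\tau(\varphi(a_l)-\varphi(a_j))+O(\tau^2)$. Since $j$ and $l$ can be exchanged, there is a number $\nu$ with
\begin{equation}\label{eq:c1}
\varphi(a_j)=\nu\quad\text{for all active }j.
\end{equation}

Second, let $a_j\ne0$. Replace $a_j$ by $a'=(1-\tau)a_j$, and add the released mass to $w_j$. Then $\langle p,g\rangle$ changes by
\[
w_j\big(g(a')-g(a_j)\big)+\int_{a'}^{a_j}\big(g(a')-g(b)\big)\omega(b)\,\mathrm db .
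\]
If $w_j>0$, then $\varrho=O(\tau)$, and the objective changes by $-w_ja_j\varphi'(a_j)\tau+O(\tau^2)$. If $w_j=0$, then $\varrho=O(\tau^2)$, and it changes by $-\frac12a_j^2\omega(a_j)\varphi'(a_j)\tau^2+O(\tau^3)$. In either case,
\begin{equation}\label{eq:c2}
a_j\varphi'(a_j)\ge0 .
\end{equation}

Third, in situation (II), let $j\ne l$ be active. Transferring all of $w_j$ to $w_l$ leaves $\langle p,\cdot\rangle$ unchanged, so we may assume $w_j=0$. Replace $a_j$ by $a'=(1-\tau)a$, and add the released mass to $w_l$. Now $\varrho=O(\tau^2)$, and the objective changes by
\[
\int_{a'}^a\big(\varphi(a)-\varphi(b)\big)\omega(b)\,\mathrm db+O(\tau^4).
\]
This is $\frac12a^2\omega(a)\varphi'(a)\tau^2+O(\tau^3)$, so \eqref{eq:c2} forces $\varphi'(a)=0$. The change is therefore $-\frac16a^3\omega(a)\varphi''(a)\tau^3+O(\tau^4)$. Since $a^3\omega(a)>0$, we obtain
\begin{equation}\label{eq:c3}
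\varphi'(a)=0,\qquad\varphi''(a)\ge0\qquad\text{in situation (II).}
\end{equation}

\emph{Step 3: Factorization of $\varphi-\nu$.} Define
\[
\cL[R]=\Lambda[R]-\frac\nu2\big(R(1)+R(-1)\big)\ \text{ in Case A},\qquad
\cL[R]=\Lambda[R]-\nu R(0)\ \text{ in Case B}.
\]
In both cases $\cL[(1-b\zeta)^{-1}]=(\varphi(b)-\nu)/h(b)$. Let $\Pi(\zeta)=\prod_{l=1}^k(1-b_l\zeta)$. Let $\mathcal R$ be the $k$-dimensional space of polynomials of degree less than $k$ divided by $\Pi$. In situation (I), the functions $(1-b_l\zeta)^{-1}$ form a basis of $\mathcal R$. In situation (II), a basis consists of $(1-a\zeta)^{-1}$ and its derivative in $a$. By \eqref{eq:c1} and \eqref{eq:c3}, $\cL$ vanishes on $\mathcal R$. For $b\ne0$, the polynomial $\Pi(\zeta)-\Pi(1/b)$ is divisible by $1-b\zeta$, so
\[
\frac1{1-b\zeta}-\frac{\Pi(1/b)}{(1-b\zeta)\Pi(\zeta)}\in\mathcal R .
\]
Applying $\cL$ gives, for $b\in\mathcal I\setminus\{0\}$,
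\begin{equation}\label{eq:factor}
\varphi(b)-\nu=h(b)\,\psi(b)\prod_{l=1}^k\Big(1-\frac{b_l}b\Big),\qquad
\psi(b):=\cL\Big[\frac1{(1-b\zeta)\Pi(\zeta)}\Big].
\end{equation}
The function $\psi$ is smooth on $\mathcal I$.

\emph{Step 4: $\psi(b)<0$ for $b\ne0$.} Let $G(x)=\cL[e^{x\zeta}/\Pi(\zeta)]$, for $x\in\bR$ in Case A and for $x\ge0$ in Case B. As $k\ge2$, both $1/\Pi$ and $\zeta/\Pi$ lie in $\mathcal R$. Thus $G(0)=G'(0)=0$. By Fubini's theorem, $\psi(b)=\int_0^\infty G(by)e^{-y}\,\mathrm dy$. It is therefore enough to show that $G(x)<0$ for $x\ne0$. Below, $E_1,\dots,E_k$ are $\chi^2$ variables with two degrees of freedom, and all summands are independent.

In Case A, $M_p(s)/M_p(0)$ is the characteristic function of $\ell$ under the distribution proportional to $e^{\ell/2}\mathrm dQ$. This distribution is a product of Gaussians with variances $2\rho_j/(1+\rho_j)$. The coefficient of the $j$th squared coordinate in $\ell$ is $(\rho_j-1)/(2\rho_j)$. So if $a_j\neq0$, the $j$th term of $\ell$ is a constant plus $a_j$ times a noncentral $\chi^2$ variable. If $a_j=0$, the term is Gaussian or constant. Let $g$ be the density of
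\[
W=\ell+\sqrt\eta\,Z+\sum_lb_lE_l .
\]
Every nonzero $a_j$ occurs among the $b_l$. After terms with equal coefficients are grouped, each $\chi^2$ variable has at least two degrees of freedom. Hence $g$ is log-concave, and it is positive and smooth because of the Gaussian term. Fourier inversion gives
\[
G_1(x):=\Lambda[e^{x\zeta}/\Pi]=\tfrac12e^{\varepsilon/2-\eta/8}M_p(0)\,g(\varepsilon-2x).
\]
The same inversion with $1-b_1\zeta$ in place of $\Pi$ shows that $\nu=\varphi(b_1)>0$. Thus $G=G_1-G_2$, where
\[
G_2(x)=\frac\nu2\Big(\frac{e^x}{\Pi(1)}+\frac{e^{-x}}{\Pi(-1)}\Big)
\]
is strictly log-convex, since $\Pi(\pm1)>0$. The function $\log(G_1/G_2)$ is strictly concave, and it vanishes at $0$ together with its derivative. So it is negative for $x\ne0$, as required.

In Case B, \eqref{eq:fourier} gives $f_\varepsilon'(r)=\frac1{4\pi}\int e^{(1-\alpha)\varepsilon+zr/2}\,\mathrm ds$ for $r>0$. Hence
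\[
G(x)=\bE f_\varepsilon'(W+2x)-\nu,\qquad W=\eta+|\xi|_2^2+\sum_lb_lE_l .
\]
Some $b_l$ is positive. By the same grouping, $W$ has a log-concave density $g$, which is positive exactly on a half-line $(r_1,\infty)$ with $r_1\ge\eta$. The function $f_\varepsilon''$ is bounded there. The identity $G'(0)=0$ says that $\int f_\varepsilon''g=0$, so $r_0>r_1$ by \eqref{eq:fder}. For $x>0$, log-concavity makes $L(r)=g(r-2x)/g(r)$ nondecreasing on $(r_1,\infty)$. Also, $L$ is zero on $(r_1,r_1+2x)$ and positive beyond this interval. Since $f_\varepsilon''$ changes sign only at $r_0$, from positive to negative,
\[
G'(x)=2\int_{r_1}^\infty f_\varepsilon''(r)\big(L(r)-L(r_0)\big)g(r)\,\mathrm dr<0 .
\]
Therefore $G(x)<0$ for $x>0$.

\emph{Step 5: Conclusion.} In situation (I), label the values so that $b_1$ has the largest modulus. Then $b_1\ne0$, and $1-b_l/b_1>0$ for $l\ge2$. By \eqref{eq:factor},
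\[
b_1\varphi'(b_1)=h(b_1)\psi(b_1)\prod_{l\ge2}(1-b_l/b_1)<0,
\]
which contradicts \eqref{eq:c2}. In situation (II), \eqref{eq:factor} gives $\varphi''(a)=2h(a)\psi(a)/a^2<0$, which contradicts \eqref{eq:c3}.
\end{proof}

\section{Proof of Lemma~\ref{lem:pinsker}}\label{app:pinsker}
Append to $P$ and $Q$ an independent coordinate with a pure mean shift, so that $J=\mu^2$. This does not decrease $H_\varepsilon$. Case A of Lemma~\ref{lem:red} then gives $H_\varepsilon(P\|Q)\le\Theta_\varepsilon(\mu)$.

It remains to compute $\Theta_0$. Let $T(\beta,\sigma)$ be the total variation between $P=\cN(\beta,\sigma^2)$ and $Q=\cN(0,1)$. For this pair,
\[
J=\tfrac12(\sigma-\sigma^{-1})^2+\tfrac12\beta^2(1+\sigma^{-2}).
\]
Both $T$ and $J$ are symmetric in $P,Q$ and invariant under affine changes of variables, so we may assume $\sigma\ge1$ and $\beta\ge0$. The level set $J=\mu^2$ is then the graph of a continuous function $\beta(\sigma)$ on an interval $[1,\sigma_1]$, smooth and positive in the interior. We show that $T$ decreases along this graph. The claim follows, because $T(\mu,1)=2\Phi(\mu/2)-1$.

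For $\sigma>1$ and $\beta>0$, put
\[
k=\frac\beta{\sigma^2-1},\qquad R=\Big(k^2+\frac{2\log\sigma}{\sigma^2-1}\Big)^{1/2},\qquad u=k\sigma R .
\]
The two densities cross at $x_\pm=\beta+\sigma y_\pm$, where $y_\pm=-k\sigma\pm R$, and $T=(Q-P)([x_-,x_+])$. The motion of the endpoints does not contribute to the derivatives of $T$, since the densities agree there. With subscripts denoting partial derivatives,
\[
\sigma T_\beta=\phi(y_+)-\phi(y_-)>0,\qquad\sigma T_\sigma=y_+\phi(y_+)-y_-\phi(y_-).
\]
As $\phi(y_+)/\phi(y_-)=e^{2u}$, we obtain
\[
k\sigma\frac{T_\sigma}{T_\beta}=u\coth u-k^2\sigma^2,\qquad\text{while}\qquad
k\sigma\frac{J_\sigma}{J_\beta}=1-k^2\frac{\sigma^2-1}{\sigma^2+1}.
\]
The derivative of $T$ along the graph is $T_\sigma-T_\beta J_\sigma/J_\beta$. It thus has the sign of
\begin{equation}\label{eq:sign}
u\coth u-1-k^2\frac{\sigma^4+1}{\sigma^2+1}.
\end{equation}
From $2\log\sigma\le\sigma-\sigma^{-1}$ we get $u^2\le k^4\sigma^2+k^2\sigma$. Hence
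\[
(u\coth u)^2=u^2+\frac{u^2}{\sinh^2u}\le u^2+1\le(1+k^2\sigma)^2 .
\]
Finally, $\sigma^4+1-\sigma(\sigma^2+1)=(\sigma-1)(\sigma^3-1)>0$. So \eqref{eq:sign} is negative. \hfill$\square$

\section{Proof of Lemma~\ref{lem:J}}\label{app:J}
Let $K=\Gamma^{-1/2}F_t$, and take an optimal jointly Gaussian coupling of $X$ and $X'$. Write $KX=y+R\mathbf Z$ and $KX'=y'+R'\mathbf Z$, where $\mathbf Z$ is a standard normal vector. With $\Delta=R'-R$,
\begin{equation}\label{eq:budget}
|y'-y|_2^2+|\Delta|_F^2=\bE|K(X'-X)|_2^2\le c^2|K|_2^2 .
\end{equation}
The covariance $S=RR^\top+\Gamma^{-1/2}\Sigma_{V_t}\Gamma^{-1/2}$ of $\Gamma^{-1/2}Y_{v,t}$ satisfies $S\succeq I$ and $RR^\top\preceq S-\theta I$. For $T=S^{-1}$, this means
\begin{equation}\label{eq:T}
0\prec T\preceq I,\qquad T^{1/2}RR^\top T^{1/2}\preceq I-\theta T .
\end{equation}
The same holds for the primed quantities. Put $W=T^{1/2}(S'-S)T'^{1/2}$. Then $|W|_F^2=\operatorname{Tr}(TS'+T'S-2I)$, so
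\begin{equation}\label{eq:JW}
J=\tfrac12(y'-y)^\top(T+T')(y'-y)+\tfrac12|W|_F^2\le|y'-y|_2^2+\tfrac12|W|_F^2 .
\end{equation}
Since $S'-S=R\Delta^\top+\Delta R'^\top$, we have
\[
|W|_F^2=\operatorname{Tr}\big(\Delta^\top(W_1+W_2)\big),\qquad W_1=T'^{1/2}W^\top T^{1/2}R,\quad W_2=T^{1/2}WT'^{1/2}R' .
\]
Let $\tau_j$ and $\tau_l'$ be the eigenvalues of $T$ and $T'$. Let $w_{jl}$ be the entries of $W$ in orthonormal eigenbases of $T$ on the left and of $T'$ on the right. By \eqref{eq:T},
\begin{align*}
|W_1|_F^2+|W_2|_F^2&\le\operatorname{Tr}\big(T'W^\top(I-\theta T)W\big)+\operatorname{Tr}\big(TW(I-\theta T')W^\top\big)\\
&=\sum_{j,l}w_{jl}^2\big(\tau_j+\tau_l'-2\theta\tau_j\tau_l'\big)\le\kappa_\theta|W|_F^2 .
\end{align*}
The last step holds because the bracket is affine in each variable, so its maximum on $[0,1]^2$ is attained at a corner. The Cauchy--Schwarz inequality now gives $|W|_F^2\le\sqrt{2\kappa_\theta}\,|\Delta|_F|W|_F$. Hence $\frac12|W|_F^2\le\kappa_\theta|\Delta|_F^2$. Together with \eqref{eq:budget}, \eqref{eq:JW} and $\kappa_\theta\ge1$, this proves the lemma. \hfill$\square$

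\section{Proof of Lemma~\ref{lem:shift}}\label{app:shift}
Append a constant coordinate to $\xi$ so that $\bE|\xi|_2^2=\mu^2$. Since $f_\varepsilon$ is increasing, the first claim follows from Case B of Lemma~\ref{lem:red}.

Next, $(\sqrt{1-a}+\sqrt aZ)^2\le1+Z^2$, and $\bP(1+Z^2>y)\le e^{(1-y)/2}$ for all $y\ge0$. Therefore, by \eqref{eq:fder},
\[
\Psi_\varepsilon(\mu)\le\int_0^\infty f_\varepsilon'(r)\,e^{(1-r/\mu^2)/2}\,\mathrm dr
=\frac{e^{(1+\varepsilon)/2}}2\int_0^\infty\frac{e^{-\varepsilon^2/(2r)-\gamma^2r/2}}{\sqrt{2\pi r}}\,\mathrm dr .
\]
The last integral equals $e^{-\gamma\varepsilon}/\gamma$, which proves \eqref{eq:closed}.

Finally, fix $\varepsilon>0$. Taking $a=1$ gives $\Psi_\varepsilon(\mu)\ge\bP(Z^2\ge\varepsilon/\mu)f_\varepsilon(\varepsilon\mu)$. By \eqref{eq:fder}, $\log f_\varepsilon(r)\sim-\varepsilon^2/(2r)$ as $r\to0$. So the logarithm of each factor is asymptotic to $-\varepsilon/(2\mu)$ as $\mu\to0$. Combined with \eqref{eq:closed}, this yields $\mu\log\Psi_\varepsilon(\mu)\to-\varepsilon$. Setting $\mu=\mu_{\varepsilon,\delta}$ gives the last claim. \hfill$\square$

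\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Statement 1) combines Lemmas~\ref{lem:pinsker} and~\ref{lem:J}. Condition \eqref{eq:main} is equivalent to $\kappa_\theta c^2|\Gamma^{-1/2}F_t|_2^2\le\mu_{0,\delta}^2$, and $\Theta_0(\mu_{0,\delta})=\delta$. This proves 2).

For 3), consider the scalar system with $C=0$ and $D=1$, for which $F_tF_t^\top=I$. Give $x_0$ the same distribution under both inputs. Let $\Gamma=\lambda I$ with $0<\lambda<\kappa_\theta c^2/\mu_{0,\delta}^2$. If $\theta=0$, replace it by a positive value so small that this inequality persists. Put $\mu=c\sqrt{\kappa_\theta/\lambda}>\mu_{0,\delta}$ and $d=t+1$. Take $\Sigma_{V_t}=\theta\lambda I_d$ and $U_t\sim\cN(0,(1-\theta)\lambda I_d)$.

If $\theta\ge1/2$, obtain $U_t'$ by adding $c/\sqrt d$ to each entry. The pair lies in $\Adj(\Gamma)$. By \eqref{eq:BW}, the outputs have total variation $2\Phi(\mu/2)-1>\delta$.

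If $\theta<1/2$, let $U_t'\sim\cN\big(0,(\sqrt{(1-\theta)\lambda}+c/\sqrt d)^2I_d\big)$. This pair also lies in $\Adj(\Gamma)$. The outputs have i.i.d.\ centered entries, with variances $\lambda$ and $\lambda\big(1+\mu\sqrt{2/d}+O(1/d)\big)$, respectively. By the central limit theorem, the statistic $(|Y_{v,t}|_2^2/\lambda-d)/\sqrt{2d}$ converges in distribution to $\cN(0,1)$ under the first input and to $\cN(\mu,1)$ under the second. The probabilities that it exceeds $\mu/2$ thus differ by an amount tending to $2\Phi(\mu/2)-1>\delta$. So privacy fails for large $t$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}
Let $K=\Sigma_{V_t}^{-1/2}F_t$ and $\mu=c|K|_2$. The case $K=0$ is trivial.

For the upper bound, take an optimal jointly Gaussian coupling of an adjacent pair, independent of $V_t$. Then $\xi=K(X-X')$ is Gaussian, and $\bE|\xi|_2^2\le\mu^2$. As in \cite{KLGF}, we condition on $(X,X')$. By \eqref{eq:BW} and Lemma~\ref{lem:shift}, every Borel set $\mathcal S$ satisfies
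\[
\bP(Y_{v,t}\in\mathcal S)-e^\varepsilon\bP(Y_{v,t}'\in\mathcal S)\le\bE f_\varepsilon(|\xi|_2^2)\le\Psi_\varepsilon(\mu).
\]

For the lower bound, choose orthonormal pairs $v_1,v_2$ and $e_1,e_2$ with $Kv_j=s_je_j$, where $s_1=|K|_2$ and $s_2>0$. Let $a$ attain the maximum in \eqref{eq:Psi}, and put $\xi_0=\sqrt{1-a}+\sqrt aZ$. For $R>0$, define
\[
X=c\,\xi_0v_1+RZv_2,\qquad X'=RZv_2 .
\]
These inputs are Gaussian, and $\bE|X-X'|_2^2=c^2$, so they are adjacent. Apply the map
\[
y\mapsto\Big(e_1^\top\Sigma_{V_t}^{-1/2}y,\ \frac{e_2^\top\Sigma_{V_t}^{-1/2}y}{Rs_2}\Big)
\]
to both outputs. The results are $(\mu\xi_0+Z_1,\,Z+Z_2/(Rs_2))$ and $(Z_1,\,Z+Z_2/(Rs_2))$, where $Z,Z_1,Z_2$ are independent standard normal variables. As $R\to\infty$, their means and covariances converge to those of the nondegenerate Gaussian vectors $(\mu\xi_0+Z_1,Z)$ and $(Z_1,Z)$. So the distributions converge in total variation, and $H_\varepsilon$ converges as well. The two limits have the same second marginal. Conditioning on that coordinate and using \eqref{eq:BW}, we find that their divergence $H_\varepsilon$ equals $\bE f_\varepsilon(\mu^2\xi_0^2)=\Psi_\varepsilon(\mu)$. This proves \eqref{eq:profile}.

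Finally, $\Psi_\varepsilon(\mu)\le\delta$ holds if and only if $c|K|_2\le\mu_{\varepsilon,\delta}$, which is \eqref{eq:iff}. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{LP} J. Le Ny and G. J. Pappas, ``Differentially private filtering,'' \emph{IEEE Trans. Automat. Control}, vol. 59, no. 2, pp. 341--354, 2014.
\bibitem{KC} Y. Kawano and M. Cao, ``Design of privacy-preserving dynamic controllers,'' \emph{IEEE Trans. Automat. Control}, vol. 65, no. 9, pp. 3863--3878, 2020.
\bibitem{BW} B. Balle and Y.-X. Wang, ``Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising,'' in \emph{Proc. ICML}, pp. 394--403, 2018.
\bibitem{SIK} G. Sugiura, K. Ito, and K. Kashima, ``Bayesian differential privacy for linear dynamical systems,'' arXiv:2106.12749, 2021.
\bibitem{LKC} L. Liu, Y. Kawano, and M. Cao, ``Privacy preservation for statistical input in dynamical systems,'' arXiv:2503.23903, 2025.
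\bibitem{KLGF} A. Kumar, A. Levine, T. Goldstein, and S. Feizi, ``Certifying model accuracy under distribution shifts,'' arXiv:2201.12440, 2022.
\bibitem{PBTB} C. Pierquin, A. Bellet, M. Tommasi, and M. Boussard, ``R\'enyi Pufferfish privacy: General additive noise mechanisms and privacy amplification by iteration,'' arXiv:2312.13985, 2023.
\bibitem{DYZ} N. Ding, W. Yang, and Z. Zhang, ``$\alpha$-Wasserstein mechanism for R\'enyi Pufferfish privacy,'' arXiv:2605.05723, 2026.
\bibitem{Yang} W. Yang, N. Ding, Z. Zhang, Z. Li, J. Sun, J. An, Y. Liu, and L. Zhu, ``R\'enyi Pufferfish privacy with Gaussian-based priors: From single Gaussian to mixture model,'' arXiv:2604.23649, 2026.
\bibitem{RW} M. D. Reid and R. C. Williamson, ``Generalised Pinsker inequalities,'' arXiv:0906.1244, 2009.
\bibitem{DMR} L. Devroye, A. Mehrabian, and T. Reddad, ``The total variation distance between high-dimensional Gaussians with the same mean,'' arXiv:1810.08693, 2018.
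\bibitem{MG} T. Marill and D. M. Green, ``On the effectiveness of receptors in recognition systems,'' \emph{IEEE Trans. Inform. Theory}, vol. 9, no. 1, pp. 11--17, 1963.
\bibitem{SB} G. J. Sz\'ekely and N. K. Bakirov, ``Extremal probabilities for Gaussian quadratic forms,'' \emph{Probab. Theory Related Fields}, vol. 126, pp. 184--202, 2003.
\bibitem{NSSJ} E. Nekouei, H. Sandberg, M. Skoglund, and K. H. Johansson, ``A model randomization approach to statistical parameter privacy,'' \emph{IEEE Trans. Automat. Control}, vol. 68, no. 2, pp. 839--850, 2023.
\bibitem{FR} H. Finner and M. Roters, ``Log-concavity and inequalities for chi-square, F and beta distributions with applications in multiple comparisons,'' \emph{Statistica Sinica}, vol. 7, pp. 771--787, 1997.
\bibitem{Yu} Y. Yu, ``The shape of the noncentral $\chi^2$ density,'' arXiv:1106.5241, 2011.
\bibitem{Pre} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, pp. 335--343, 1973.
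\end{thebibliography}

\end{document}
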